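# Denoising of Markov sources with resets: sharp bounds on the gap to the information dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary source that, at each step, is redrawn uniformly from $(0,1)$ with probability $q$ and is otherwise moved by a known map $f$. It is observed in white Gaussian noise of variance $\sigma^2$. Its information dimension is $q$, which is also the small-noise limit of the normalized error stated by Zhou and Jalali for their Q-MAP denoiser. We determine how far the minimum mean square error (MMSE), divided by $\sigma^2$, can be from $q$. Take all maps with $|f'|\le L$, where $L>1$, whose derivative is $\alpha$-Hölder with a given constant, and let $s=(1-q)^{\alpha\log_L(1/\sigma)}$. As $\sigma\to0$, uniformly in $q\ge\sqrt\sigma$, the largest normalized MMSE is $(1+o(1))\,q/(1-s)$ and the smallest is $q(1-s+o(1))$. Thus the information dimension describes the whole class only when the SNR *in decibels* is much larger than $1/q$. For fixed $q<1-1/L$, the gap to $q$ is at most $s$ up to logarithmic factors, and a single map attains this rate along a sequence of noise levels. Under a Lipschitz bound $L>1$ alone, the worst case over maps stays above a positive constant that is independent of $q$ and tends to one as $L$ grows.

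## I. Introduction

### A. Problem statement

Suppose that a stationary process $\mathbf X$ is to be recovered from $Y_i=X_i+\sigma Z_i$, where the $Z_i$ are i.i.d. standard normal. For a memoryless source that mixes a discrete and a continuous distribution, the MMSE divided by $\sigma^2$ converges to the information dimension [3]. Zhou and Jalali [1] (see also [2]) proposed the quantized maximum a posteriori (Q-MAP) denoiser and stated a corresponding limit for Markov sources that follow Lipschitz maps between random resets. Their argument recovers the reset times and then charges one $\sigma^2$ to each run between two resets.

That limit is taken with the source fixed, and with $\sigma\to0$ before the block length grows. It does not say how small $\sigma$ must be, or whether some denoiser can do better at a given $\sigma$. We answer both questions for sources with one map and uniform resets.

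The answers depend on one time scale. If $|f'|\le L$ and $f'$ is $\alpha$-Hölder, a run behaves as a one-parameter signal for about $T=\alpha\log_L(1/\sigma)$ steps. After that, two opposite things can happen. The map can create a new unknown every $T$ steps, or it can reveal the only unknown almost exactly. We show that these are the two extreme cases, and that they give matching upper and lower bounds. The lower bounds apply to every denoiser, and hence to Q-MAP with any parameters. The upper bounds use a different denoiser, and we do not claim that Q-MAP attains them.

Several earlier results are related. Lalley [6] and Lalley and Nobel [7] proved that, for many deterministic systems, Gaussian noise cannot be removed consistently. They do not determine the size of the error. Hen and Merhav [8] and Merhav [9] study threshold effects in estimation from chaotic signals. Zafari and Jalali [5] obtain a lower bound for piecewise-constant sources in speckle noise by revealing the jump locations, a device that we also use.

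Our examples borrow their mechanism from smooth dynamics, where small oscillations at a homoclinic tangency are a classical way to create entropy at small scales [10]. The time scale $T$ already appears in the tail entropy bounds of Burguet, Liao and Yang [11]. Those results count orbits. To our knowledge, the sharp mean square errors below, and the examples that go below the information dimension, are new.

Section II describes the sources, and Section III defines their normalized MMSE. Section IV states the results, Section V proves them, and Section VI concludes.

### B. Notations and definitions

We write $f^t$ for the $t$-th iterate of $f$, $\|\cdot\|$ for the Euclidean norm, and $[h]_\alpha=\sup_{x\ne y}|h(x)-h(y)|/|x-y|^\alpha$. We use the interpolation bound $[h]_\alpha\le(2\sup|h|)^{1-\alpha}(\sup|h'|)^\alpha$. A normalized error is a squared error divided by $\sigma^2$.

Fix $L>1$, $\alpha\in(0,1]$ and $K>0$, and let
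$$\mathcal F=\{f\in C^1(\mathbb R):\ |f'|\le L,\ [f']_\alpha\le K\}.$$
Throughout, $\sigma$ is small and
$$w=\ln\frac1\sigma,\qquad T=\frac{\alpha w}{\ln L},\qquad T_0=\lfloor T-4\log_Lw\rfloor,\qquad s=(1-q)^T.$$
Thus $L^T=\sigma^{-\alpha}$. Positive constants $C,c$ depend only on $L,\alpha,K$, except in Theorem 2 and its proof, where they may also depend on $q$.

## II. Markov sources with resets

For $q\in(0,1)$ and a Lipschitz map $f$, let $\mathbf X$ be the stationary Markov process with
$$X_{i+1}\mid X_i\ \sim\ q\,\mathrm{Unif}(0,1)+(1-q)\,\delta_{f(X_i)}.\tag{1}$$
This is the model of [1, Theorem IV.2] with one map. A draw from the uniform distribution is a *reset*. The resets divide time into independent *runs*, whose length $N$ satisfies $P(N>\ell)=(1-q)^\ell$. A run of length $\ell$ equals $\Gamma_\ell(U)$, where $U$ is uniform on $(0,1)$ and
$$\Gamma_\ell(u)=(u,f(u),\dots,f^{\ell-1}(u)).$$

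Two informal examples explain the results. A map in $\mathcal F$ can carry details of width about $\sigma$ and height about $\sigma^{1+\alpha}$. A repelling periodic orbit magnifies such details to height $\sigma$ in about $T$ steps.

**Example 1 (Folding).** If the detail is an oscillation slightly faster than the noise can resolve, the magnified signal is almost independent of what was seen before. It also says almost nothing about the earlier state, which has many possible values. Repeating the construction adds one unknown every $T$ steps.

**Example 2 (Quantizing).** If the detail is a fine staircase, the magnified signal is a digital description of $U$ with resolution much finer than $\sigma$. A run that lasts long enough to deliver this description has almost no error.

## III. Information dimension and MMSE

Let $[x]_b=2^{-b}\lfloor2^bx\rfloor$. The information dimension of [4] is the limit of $H([X_{k+1}]_b\mid[X^k]_b)/b$ as $b\to\infty$ and then $k\to\infty$. For (1), this entropy lies between $qb$ and $qb+O(1)$ bits. Indeed, a reset supplies $b$ new bits, and otherwise the Lipschitz bound leaves boundedly many possible cells. So the dimension is $q$.

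The normalized MMSE is
$$R(f,q,\sigma)=\mathrm E\,\mathrm{Var}\big(Z_0\mid (Y_i)_{i\in\mathbb Z}\big).$$
No denoiser, at any block length, estimates a symbol with mean square error below $\sigma^2R$. By martingale convergence, the optimal error at the middle symbol tends to $\sigma^2R$ as the block length grows.

We use one result of Wu and Verdú [3]: if $V$ is bounded and absolutely continuous, then $\mathrm E\,\mathrm{Var}(aV\mid aV+Z)\to1$ as $a\to\infty$. For $\Theta$ uniform on $[0,1)$, it gives
$$m(a):=\mathrm E\,\mathrm{Var}\big(a\cos2\pi\Theta\ \big|\ a\cos2\pi\Theta+Z\big)\longrightarrow1.\tag{2}$$

## IV. Main Results

The first result gives the range of the normalized MMSE over $\mathcal F$.

**Theorem 1.** *As $\sigma\to0$, uniformly in $q\in[\sqrt\sigma,1)$,*
$$\sup_{f\in\mathcal F}R(f,q,\sigma)=(1+o(1))\,\frac q{1-s},\tag{3}$$
$$\inf_{f\in\mathcal F}R(f,q,\sigma)=q\,(1-s+o(1)).\tag{4}$$
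*Both are achieved, to this accuracy, by bounded maps that depend on $\sigma$ but not on $q$.*

Consequently, for $q=q(\sigma)\ge\sqrt\sigma$, the ratio $R/q$ tends to one uniformly on $\mathcal F$ if and only if $q\ln(1/\sigma)\to\infty$. If instead $q\ln(1/\sigma)\to0$, the best case is $o(q)$, while the worst case is asymptotic to $\ln L/(\alpha\ln(1/\sigma))$ and no longer depends on $q$.

For fixed $q$, the next result identifies the convergence exponent. It also shows that slow convergence does not require the map to change with $\sigma$.

**Theorem 2.** *Fix $q\in(0,1-1/L)$ and let*
$$\gamma=\alpha\log_L\frac1{1-q}\in(0,\alpha).$$

*(i) For all small $\sigma$ and all $f\in\mathcal F$, $\ |R(f,q,\sigma)-q|\le C\sigma^\gamma\ln^5(1/\sigma)$.*

*(ii) There are one bounded map $f\in\mathcal F$ and a sequence $\sigma_j\to0$ such that*
$$R(f,q,\sigma_j)\ge q+c\,\sigma_j^\gamma\ln^{-4}(1/\sigma_j).$$

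For instance, $L=2$, $\alpha=1$ and $q=0.01$ give $\gamma\approx0.0145$.

The hypothesis on the maps in [1] is only a Lipschitz bound. For $L>1$, this does not give a uniform guarantee that vanishes with $q$.

**Theorem 3.** *With the supremum taken over bounded $C^1$ maps satisfying $|f'|\le L$, let*
$$c_*(L)=\liminf_{\sigma\to0}\ \sup_f\ \inf_{0<q<1}R(f,q,\sigma).$$
*Then $c_*(L)>0$ for every $L>1$, and $c_*(L)\to1$ as $L\to\infty$.*

The value one is the normalized error of returning $Y_i$ unchanged.

These theorems neither use nor contradict the fixed-source limit in [1]. The proof there also uses upper and lower bounds on the stationary density. We make no such assumption, and our examples need not satisfy it.

## V. Proofs

We start with three elementary facts. First, if $Z$ is standard normal in $\mathbb R^\ell$ with $\ell\le w^{3/2}$, then $\mathrm Ee^{\|Z\|^2/4}=2^{\ell/2}$ gives
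$$\mathrm E\big[(1+\|Z\|^2)\mathbf 1_{\|Z\|>w}\big]=O(e^{-w^2/5}).\tag{5}$$

Second, to *clip* an estimate is to project it onto the ball of radius $\sigma w$ around the observation. If $\|Z\|\le w$, clipping does not increase the error and leaves a normalized error of at most $4w^2$. Otherwise the normalized error is at most $4\|Z\|^2$. So, after clipping, an exceptional event of probability $\epsilon$ costs at most $4w^2\epsilon+O(e^{-w^2/5})$.

Third, by concavity and by summing tail probabilities, for $0<a\le b$ and integer $\tau\ge1$,
$$1\le\frac{1-(1-q)^b}{1-(1-q)^a}\le\frac ba,\qquad \mathrm E\lceil N/\tau\rceil=\frac1{1-(1-q)^\tau}.\tag{6}$$

### A. Structure estimation

Let $e_\ell\le\ell$ be the total normalized MMSE for estimating $\Gamma_\ell(U)$ from $\Gamma_\ell(U)+\sigma Z$.

**Lemma 1.** *If $f$ is $L$-Lipschitz, then $R\ge q\,\mathrm Ee_N$. If also $q\ge\sqrt\sigma$, then $R\le q\,\mathrm Ee_N+C\sigma w^3$.*

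*Proof.* Time $0$ occupies a specified position in a run of length $\ell$ with probability $q^2(1-q)^{\ell-1}$. So, when the reset times are revealed, the normalized MMSE is $q\,\mathrm Ee_N$. This proves the lower bound.

For the upper bound, declare a reset at $i$ when $|Y_i-f(Y_{i-1})|>(1+L)\sigma w$. Estimate $X_0$ by its conditional mean computed as if the declared run were the true one, and clip this scalar estimate. If the declared run is infinite, return $Y_0$.

Let the true run be $\{a,\dots,b\}$. Its mean length is less than $2/q$. The declared run is correct provided that

- $|Z_i|\le w$ for $a-1\le i\le b+1$, and
- $|X_i-f(X_{i-1})|>2(1+L)\sigma w$ for $i\in\{a,b+1\}$.

These conditions fail with probability at most $(4/q+2)e^{-w^2/2}+8(1+L)\sigma w\le C\sigma w$. After clipping, this event costs $O(\sigma w^3)$. ∎

### B. Estimation of short runs

Call a continuous curve $\Gamma:\mathbb R\to\mathbb R^\ell$ *$\eta$-straight at $x$* if there is a vector $v$ with $1\le\|v\|\le e^{w^2/2}$ such that, for every $u$,
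$$\|\Gamma(u)-\Gamma(x)\|\le4\sigma w\quad\Longrightarrow\quad\|\Gamma(u)-\Gamma(x)-(u-x)v\|\le\sigma\eta.\tag{7}$$

**Lemma 2.** *Suppose that $\Gamma$ is $\eta$-straight at $x$, with $\eta\le1/w$. Let $y=\Gamma(x)+\sigma z$ with $\|z\|\le w$. Let $J$ be an interval of length at most one containing $[x-4\sigma w,x+4\sigma w]$. Draw $u\in J$ with density proportional to $\exp(-\|y-\Gamma(u)\|^2/2\sigma^2)$, and put*
$$\Delta=\frac{\Gamma(u)-\Gamma(x)}\sigma,\qquad\hat v=\frac v{\|v\|},\qquad\xi=\langle z,\hat v\rangle.$$
*Then*
$$\|\mathrm E\Delta-\xi\hat v\|=O(w\eta+\sigma),\qquad\mathrm{tr\,Cov}(\Delta)=1+O(w\eta+\sigma).$$

*Proof.* Put $t=(u-x)\|v\|/\sigma$. Its density is proportional to $\exp(\langle z,\Delta\rangle-\|\Delta\|^2/2)$.

Consider first $|t|\le4w-2$, a range that lies inside $J$. Here $\|\Delta\|<4w$. Otherwise, by continuity, $\|\Delta\|$ would equal $4w$ somewhere in this range, and (7) would force $|t|\ge4w-1$ there. Hence $\|\Delta-t\hat v\|\le\eta$, and the unnormalized density is
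$$e^{\xi t-t^2/2}\,(1+O(w\eta)).$$
This range contains $[\xi-2w,\xi+2w]$, so the normalizing constant is bounded below.

For $|t|>4w-2$, (7) gives $\|\Delta\|\ge3w$. The unnormalized density is then at most $e^{-\|\Delta\|^2/6}$. Even after multiplication by $1+\|\Delta\|^2$, it is at most $e^{-w^2}$. The range of $t$ has length at most $e^{w^2/2+w}$, so this region contributes $O(\sigma)$ to the moments of order at most two.

Therefore $\Delta-\xi\hat v$ has mean $O(w\eta+\sigma)$ and mean square norm $1+O(w\eta+\sigma)$. ∎

**Lemma 3.** *For $f\in\mathcal F$,*
$$|e_\ell-1|\le Cw^3L^{\ell-T}\le C/w\qquad(\ell\le T_0),\tag{8}$$
$$e_\ell\le(1+C/w)\lceil\ell/T_0\rceil\qquad(\ell\ge1).\tag{9}$$

*Proof.* Let $\ell\le T_0$ and $x\in\mathbb R$, and take $v=\Gamma_\ell'(x)$. The differences $\delta_i=f^i(u)-f^i(x)$ satisfy
$$\delta_{i+1}=f'(f^i(x))\,\delta_i+r_i,\qquad|r_i|\le K|\delta_i|^{1+\alpha}.$$
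If $|\delta_i|\le4\sigma w$ for all $i<\ell$, iteration gives
$$|\delta_i-(f^i)'(x)\delta_0|\le K(4\sigma w)^{1+\alpha}\frac{L^i}{L-1}.$$
So $\Gamma_\ell$ is $\eta$-straight at every $x$, with $\eta=Cw^2L^{\ell-T}\le C/w^2$.

For $J=(0,1)$, the distribution in Lemma 2 is the posterior of $U$. The lemma applies when $\|Z\|\le w$ and $4\sigma w<U<1-4\sigma w$. The complementary event has probability $O(\sigma w)$. It contributes $O(\sigma w^3)$ to $e_\ell$, by (5) and the bound
$$\mathrm{tr\,Cov}(Z\mid Y)\le w^2+\mathrm E\big[\|Z\|^2\mathbf 1_{\|Z\|>w}\mid Y\big].$$
Since $\sigma\le L^{-T}$, (8) follows.

For (9), we need an estimator that works for every initial value $x$. Take $J=[Y_1-\frac12,Y_1+\frac12]$, compute the mean of $\Gamma_\ell(u)$ under the distribution in Lemma 2, and clip it. When $\|Z\|\le w$, its normalized error is at most $(|\xi|+C/w)^2$, where $\xi$ is standard normal. Its risk is thus at most $1+C/w$ for every $x$. Cut a run into $\lceil\ell/T_0\rceil$ pieces of length at most $T_0$, and apply this estimator to each piece. ∎

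### C. Smooth maps with a prescribed return map

The next lemma turns a rapidly varying map $G$ into a member of $\mathcal F$, at the price of a delay. Put
$$\|G\|_\alpha=1+\sup|G|+\sup|G'|+[G']_\alpha.$$

**Lemma 4.** *There are an integer $p$ and a constant $c_0>0$ with the following property. Suppose that $G\in C^1(\mathbb R)$ maps $[0,3]$ into itself, that $\tau\ge2p$ is a multiple of $p$, and that $\|G\|_\alpha\le c_0L^\tau$. Then some bounded $f\in\mathcal F$ satisfies*
$$f^t(x)=a_t+L^{t-\tau}G(x)\qquad(x\in[0,3],\ 1\le t\le\tau),\tag{10}$$
*with constants $a_t$ and $a_\tau=0$. If $[G']_\alpha$ is omitted from the hypothesis, the same holds with a bounded $C^1$ map satisfying $|f'|\le L$.*

*Proof.* Choose $p=2^k$ with $\Lambda:=L^p\ge4$, and write $\tau=pr$.

*Step 1: a map with slope at most $\Lambda$.* Fix a smooth $\psi$ supported in $[-1,3/4]$, with $|\psi'|\le1$ and $\psi(u)=u$ on $[0,1/3]$. Fix a smooth $\chi$ supported in $[-1,4]$ and equal to one on $[0,3]$. For $A\ge12$, set
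$$g(x)=-A+\Lambda A\,\psi\Big(\frac{x+A}A\Big)+\Lambda^{1-r}\chi(x)\,(A+G(x)).$$
The last two terms have disjoint supports. Choosing first $A$ large and then $c_0$ small gives $|g'|\le\Lambda$ and $[g']_\alpha\le K/2$.

On $[-A,-2A/3]$ we have $g(x)=-A+\Lambda(x+A)$. Since $(A+3)/4\le A/3$, induction gives
$$g^j(x)=-A+\Lambda^{j-r}(A+G(x))\qquad(x\in[0,3],\ 1\le j\le r).$$

*Step 2: spreading each step over $p$ steps.* We use the standard binary adding machine. For $i$ modulo $p$, with binary digits $i_0,\dots,i_{k-1}$, put $z_i=\Omega\sum_\nu i_\nu\delta^\nu$. In particular, $z_0=z_p=0$.

Suppose that $i\not\equiv j\pmod p$ and that $2^\nu$ is the largest power of two dividing $i-j$. Then $|z_i-z_j|/(\Omega\delta^\nu)$ lies within $\delta/(1-\delta)$ of one. The pair $(i+1,j+1)$ has the same $\nu$, so
$$|z_{i+1}-z_{j+1}|\le(1-2\delta)^{-1}|z_i-z_j|.$$
Choose $\delta\in(0,1/2)$ with $(1-2\delta)^{-1}<L$. For large $\Omega$ and $|x|\le2A$, define
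$$f(x)=z_1+L^{1-p}g(x),\qquad f(z_i+x)=z_{i+1}+Lx\quad(1\le i<p).$$

It remains to fill the gaps between these intervals. As $\Omega\to\infty$, the chord across each gap has absolute slope at most $(1-2\delta)^{-1}+o(1)$. Let $f'$ pass linearly, over a length $\sqrt\Omega$ at each end of the gap, from its boundary value to a constant. Choose the constant to match the boundary values of $f$. It differs from the chord slope by $o(1)$, so it lies in $(-L,L)$. Outside the outermost intervals, let $f'$ pass to zero over the same length.

These interpolations add $o(1)$ to $[f']_\alpha$. Hence $f$ is bounded and belongs to $\mathcal F$ for large $\Omega$. Finally, for $x\in[0,3]$, $0\le j<r$ and $1\le i\le p$,
$$f^{pj+i}(x)=z_i+L^{i-p}g^{j+1}(x),$$
which is (10). The bound on $[G']_\alpha$ was used only to control $[f']_\alpha$. ∎

Under (10), a run consists of $U$ followed by blocks of length $\tau$, the last of which may be incomplete. Block $j$ is a constant vector plus $G^j(U)\,(L^{t-\tau})_{t=1}^\tau$. The norm $\kappa$ of this direction vector satisfies $1\le\kappa\le(1-L^{-2})^{-1/2}$.

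### D. Folding

The constants in this subsection are absolute.

**Lemma 5.** *Let $D\ge1$. Let $V$ be uniform on the points of a lattice of spacing at most $\sigma/D$ that lie in an interval of length $h$. The normalized MMSE of $V$ given $V+\sigma Z$ is at least $1-Ce^{-D^2}-C\sigma w/h$.*

*Proof.* Rescale so that the noise has unit variance and the lattice is $\epsilon\mathbb Z$, with $\epsilon\le1/D$. Poisson summation gives
$$\sum_{k\in\mathbb Z}e^{-(y-k\epsilon)^2/2}=\frac{\sqrt{2\pi}}\epsilon\,\vartheta(y),\qquad\vartheta(y)=1+2\sum_{k\ge1}e^{-2\pi^2k^2/\epsilon^2}\cos\frac{2\pi ky}\epsilon.$$
For the whole lattice, the posterior variance is therefore $1+(\ln\vartheta)''(y)=1+O(e^{-D^2})$.

If $y$ lies inside the rescaled interval, at distance at least $w$ from its ends, deleting the outside points changes this variance by $O(e^{-w^2/3})$. This condition fails with probability $O(\sigma w/h)$. ∎

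Take an integer $D\ge2$ and a number $B\ge1$ with $B\sigma\le1/4$. Put $M=\lceil D/\sigma\rceil$. Let $P_D$ be the Chebyshev polynomial, so that $P_D(\cos\theta)=\cos D\theta$.

On $[-1-D^{-2},1+D^{-2}]$ we have $|P_D|\le\cosh\sqrt2<3$. Markov's polynomial inequality bounds its first two derivatives there by $3D^2$ and $3D^4$. Multiplying by a cutoff supported in this interval gives a smooth $\tilde P$ that equals $P_D$ on $[-1,1]$ and satisfies $|\tilde P|\le3$, $|\tilde P'|\le CD^2$ and $|\tilde P''|\le CD^4$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and is supported in $[-1/2,3/2]$. Define
$$G(x)=2+B\sigma\chi_0(x)\cos(2\pi Mx)+B\sigma\,\tilde P\Big(\frac{x-2}{B\sigma}\Big).\tag{11}$$
Then $G$ maps $[0,3]$ into itself, and
$$|G'|\le C(BD+D^2),\qquad|G''|\le C(BD^2+D^4)/\sigma.\tag{12}$$
For $u\in[0,1]$ and $j\ge1$, we have $G^j(u)=2+B\sigma\cos(2\pi MD^{j-1}u)$.

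**Lemma 6.** *If $f$ satisfies (10) with the map (11), then $e_\ell\ge\beta\lceil\ell/\tau\rceil$ for every $\ell$, where*
$$\beta=\min\big\{1-Ce^{-D^2}-C\sigma w,\ \ m(\kappa B)-C\kappa^3B^3/D\big\}.$$

*Proof.* Write $MU=d_0+\sum_{i\ge1}d_iD^{-i}$. The digits are independent, with $d_0$ uniform on $\{0,\dots,M-1\}$ and the others uniform on $\{0,\dots,D-1\}$. Then
$$G^j(U)=2+B\sigma\cos2\pi\theta_j,\qquad\theta_j=\sum_{i\ge j}d_iD^{j-1-i}.$$
We bound the errors in the first coordinate and in each complete block separately, using different side information for each.

For the first coordinate, reveal every digit except $d_0$. All the blocks are then known, and $U$ is uniform on a lattice of spacing $1/M$. Lemma 5 gives the first term in $\beta$.

For a complete block $j$, reveal every digit except $d_j$. Then:

- all later blocks are known;
- for $i<j$, $\theta_i$ ranges over an interval of length at most $D^{i-j}$;
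- $U$ ranges over an interval of length at most $\sigma/D$;
- $\theta_j$ can be coupled, to within $1/D$, with a variable $\Theta$ uniform on $[0,1)$.

Conditionally on the revealed digits, $V=\Gamma_\ell(U)/\sigma$ is therefore within distance $\delta=C\kappa B/D$ of a vector $V'$ of the following form. It is constant outside block $j$, and in that block it equals the block of $V$ with $\theta_j$ replaced by $\Theta$. The MMSE of this block of $V'$ in unit noise is $m(\kappa B)$.

The $j$-th blocks of $V$ and $V'$ lie in one segment of length $2\kappa B$. So does the optimal estimate of the block of $V$. Apply that estimator to $V'+Z$. Unit Gaussian laws with means at most $\delta$ apart have total variation distance at most $\delta$. Hence its risk changes by at most $(2\kappa B)^2\delta+4\kappa B\delta$. This gives the second term in $\beta$.

There are $\lfloor(\ell-1)/\tau\rfloor=\lceil\ell/\tau\rceil-1$ complete blocks, which proves the lemma. ∎

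### E. Proof of Theorem 1

*Upper bound in (3).* Lemma 1, (9) and (6) give
$$R\le(1+C/w)\frac q{1-(1-q)^{T_0}}+C\sigma w^3=(1+o(1))\frac q{1-s}.$$
Here we used $T_0/T\to1$ and $\sigma w^3=o(q)$.

*Lower bound in (3).* Use (11) with $B=w^{1/4}$ and $D=\lceil w\rceil$. By (12) and interpolation, $\|G\|_\alpha\le Cw^4L^T$. Lemma 4 therefore applies with $T\le\tau\le T+O(\ln w)$. By (2), $\beta\to1$ in Lemma 6. Lemma 1 and (6) give $R\ge(1-o(1))\,q/(1-s)$.

*Lower bound in (4).* By Lemma 1, (8) and (6),
$$R\ge q(1-C/w)P(N\le T_0)=q(1-s-o(1)).$$

*Upper bound in (4).* Put $M=\lceil w/\sigma\rceil$ and $Q=\lceil5w^2\rceil$. On the cell $[k/M,(k+1)/M)$, $k\in\mathbb Z$, let
$$S(x)=3\sigma w\,(k\bmod Q),$$
except on the last fraction $w^{-4}$ of the cell. On that part, let $S$ move monotonically to its next level by a rescaled copy of a fixed smooth step.

Set $G=2+\chi_0S$. Then $|G'|\le Cw^8$ and $|G''|\le Cw^{13}/\sigma$, so Lemma 4 again applies with $T\le\tau\le T+O(\ln w)$. Since $G([0,3])\subset[2,3]$ and $G=2$ on $[2,3]$, every block after the first is deterministic.

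Let $\ell>\tau$, so that coordinate $\tau+1$ of the run is $G(U)$. Suppose that $U$ lies in the flat part of cell $k$ and that $|Z_1|,|Z_{\tau+1}|\le w$. Then $Y_{\tau+1}$ determines $k\bmod Q$. Also, $Y_1$ confines $k$ to at most $2\sigma wM+2<Q$ consecutive values. So $k$ is determined. This gives the first block exactly, and gives $U$ to within $\sigma/w$.

The exceptional event has probability $O(w^{-4})$. Clipping the estimate of the first $\tau+1$ coordinates yields $e_\ell\le C/w^2$ for all $\ell>\tau$.

For $\ell\le T_0$ we have $e_\ell\le1+C/w$, and for $T_0<\ell\le\tau$ we have $e_\ell\le3$, both by (9). By (6), $P(T_0<N\le\tau)\le\tau/T_0-1=o(1)$. Thus $\mathrm Ee_N\le1-s+o(1)$, and Lemma 1 completes the proof. ∎

### F. Proof of Theorem 2

Note that $s=\sigma^\gamma$ and $(1-q)L>1$.

*Part (i).* By (8) and $0\le e_\ell\le\ell$,
$$|\mathrm Ee_N-1|\le Cw^3L^{-T}\sum_{\ell\le T_0}\big((1-q)L\big)^\ell+\mathrm E\big[N\mathbf 1_{N>T_0}\big].$$
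The first term is at most $Cw^3s$. The second equals $(T_0+1/q)(1-q)^{T_0}$, which is at most $Cw^5s$. Now apply Lemma 1.

*Part (ii).* We place oscillations at widely separated scales on disjoint intervals.

*1) The map.* Fix a smooth $\varphi_1$ with $|\varphi_1'|\le L$ that vanishes on $(-\infty,-1]$, equals $Ly$ on $[0,1]$, is nondecreasing on $[0,\infty)$, and is constant on $[(1+L)/2,\infty)$. Put $\varphi(y)=A\varphi_1(y/A)$, with $A\ge1$ so large that $[\varphi']_\alpha\le K/2$. Let $A'=(1+L)A/2$ and $z=A+2$.

For a sequence $\sigma_j$ to be chosen, put
$$w_j=\ln(1/\sigma_j),\qquad M_j=\lceil w_j/\sigma_j\rceil,\qquad h_j=\sigma_j^{1+\alpha}w_j^{-3}.$$
Let $I_j$ be the union of the intervals $[k/M_j,(k+1)/M_j]$ contained in $[1/w_j,2/w_j]$. Let $H(x)=h_j\sin^2(\pi M_jx)$ on $I_j$, and $H=0$ elsewhere.

Each piece of $H$, extended by zero, is $C^1$. Its derivative has supremum norm and $\alpha$-Hölder seminorm at most $C/w_j$. If $\sigma_1$ is small and $2/w_{j+1}\le\sigma_j$, the pieces are disjoint and
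$$f(x)=z+\varphi(x-z)+H(x)$$
is a bounded member of $\mathcal F$. For $u\in[0,1]$, the coordinates of $\Gamma_\ell(u)$ after the first are $z$ plus the entries of $\Psi(H(u))$, where
$$\Psi(y)=(y,\varphi(y),\dots,\varphi^{\ell-2}(y)).$$

Fix $j$, write $\sigma=\sigma_j$ and $w=w_j$, and let $\ell\le w^{3/2}$. Constants $C_j$ may depend on $\sigma_1,\dots,\sigma_{j-1}$, but not on $\sigma_j$ or later choices. Reveal whether $U$ lies to the left of $I_j$, in $I_j$, or to its right.

*2) Outside $I_j$.* Consider the finite set made up of $0,\sigma,1$, the endpoints of $I_j$, and the zeros of $H'$ in $I_1,\dots,I_{j-1}$. It has at most $C_j$ points. Let $\rho(x)$ be the distance from $x$ to this set. We claim that, for $U=x\notin I_j$ and $\|Z\|\le w$,
$$\mathrm{tr\,Cov}(Z\mid Y,\text{revealed interval})\ge1-C_jw^3\big(\sigma/\rho(x)+\sigma^\alpha\big).\tag{13}$$

We may assume that the right side is positive, with $C_j$ large. Then $x$ is at distance more than $4\sigma w$ from the later pieces, which lie in $[0,\sigma]$. By Lemma 2, it suffices to show that $\Gamma_\ell$ is $\eta$-straight at $x$ with $\eta\le C_jw^2(\sigma/\rho(x)+\sigma^\alpha)$. Take $v=\Gamma_\ell'(x)$, whose norm lies between $1$ and $CL^\ell$.

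Suppose that $\|\Gamma_\ell(u)-\Gamma_\ell(x)\|\le4\sigma w$. In particular, $|u-x|\le4\sigma w$. If $x$ is in no earlier piece, then $H$ vanishes between $x$ and $u$, and there is nothing to prove. Otherwise $|H'(x)|\ge\rho(x)/C_j$ and $|H''|\le C_j$ there. With $y=H(x)$ and $y'=H(u)$, this gives
$$y'-y=H'(x)(u-x)(1+\epsilon),\qquad|\epsilon|\le C_j\sigma w/\rho(x)\le\tfrac12.$$

The map $\varphi$ is affine on $[0,A]$ and constant on $[A',\infty)$. If the segment between $\varphi^i(y)$ and $\varphi^i(y')$ meets $(A,A')$, all subsequent segments lie in $[A',\infty)$, because $L(A-4\sigma w)>A'$. Hence a Taylor remainder occurs in at most one coordinate, and
$$\Psi(y')-\Psi(y)=\Psi'(y)(y'-y)+O\big((\sigma w)^{1+\alpha}\big).$$
The linear term has norm at most $5\sigma w$. Replacing $y'-y$ by $H'(x)(u-x)$ changes it by at most $10\sigma w|\epsilon|$. This proves the required straightness, and so (13).

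Since $\int_0^1\min\{1,\sigma w^3/\rho(x)\}\,dx\le C_j\sigma w^4$, the event $U\notin I_j$ contributes at least $1-|I_j|-C_j\sigma^\alpha w^4$ to $e_\ell$.

*3) Inside $I_j$.* Reveal $M_jU\bmod1$. This determines every coordinate except the first. By Lemma 5 with $D=w$, the first coordinate contributes at least $|I_j|-C\sigma w$ to $e_\ell$.

Now let $\tau$ be the least integer with $L^\tau h_j\ge\sigma$, and consider the single length $\ell=\tau+2$. To bound the error in the last coordinate, reveal instead the pair $\{u,u+1/(2M_j)\}$, within one period, that contains $U$. The two signals are equally likely and at most $C\sigma$ apart. Their last coordinates differ by at least $\sigma|\cos2\pi M_ju|$. The normalized error in that coordinate is therefore at least $c\cos^2(2\pi M_ju)$. Averaging adds $c|I_j|\ge c/w$ to $e_{\tau+2}$.

*4) Conclusion.* We have $\tau\le T+3\log_Lw+1$, so $P(N=\tau+2)\ge c\,\sigma^\gamma w^{-3}$. Also, $P(N>w^{3/2})=o(\sigma)$. Therefore
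$$\mathrm Ee_N\ge1+c\,\sigma^\gamma w^{-4}-C_j\sigma^\alpha w^4.$$
Since $\gamma<\alpha$, we can choose each $\sigma_j$ so small that the last term is at most half of the preceding one. Lemma 1 finishes the proof. ∎

### G. Proof of Theorem 3

Fix $L>1$. By (2), we can choose $B$ and then $D$, independently of $\sigma$, so that $\beta\ge1/2$ in Lemma 6 for all small $\sigma$ and all admissible $\kappa$. By (12), the version of Lemma 4 without the Hölder condition applies with a delay $\tau$ that is independent of $\sigma$. Hence $e_\ell\ge\ell/(2\tau)$. Lemma 1 gives
$$R\ge\frac{q\,\mathrm EN}{2\tau}=\frac1{2\tau}\qquad\text{for every }q.$$

Next, given $\epsilon>0$, choose $B$ and $D$ so that $\beta\ge1-\epsilon$ when $\kappa=1$ and $\sigma$ is small. If $L\ge C(BD+D^2)$, the map $f=G$ is itself admissible and satisfies (10) with $\tau=1$. Then $e_\ell\ge(1-\epsilon)\ell$, so $R\ge1-\epsilon$ for every $q$. Since $R\le1$ always holds, $c_*(L)\to1$. ∎

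## VI. Conclusions

For Markov sources with one smooth map and uniform resets, charging one $\sigma^2$ to each run is justified for runs shorter than about $T=\alpha\log_L(1/\sigma)$. A longer run can cost about $\lceil\ell/T\rceil\sigma^2$, or almost nothing. These two possibilities determine the asymptotic range of the MMSE for $q\ge\sqrt\sigma$. For fixed $q<1-1/L$, the same time scale gives the sharp exponent of convergence to the information dimension. We leave open whether a suitably tuned Q-MAP denoiser attains the worst-case value (3), the exact value of $c_*(L)$, and the sharp constants for maps with more than two bounded derivatives.
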